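\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{An elementary proof of fast rates for empirical risk minimization under a sectional variation constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Empirical risk minimizers over càdlàg functions on $[0,1]^d$ with sectional variation norm at most $a_n$ converge at rate $O_P(a_n n^{-1/3}(\log n)^{2(d-1)/3})$. This theorem of \citet{BvdL} is derived from a bracketing entropy bound for multivariate distribution functions, a chaining inequality and a peeling theorem.

We give a short, self-contained proof that needs none of the three. On any $n$ points, a function of bounded sectional variation is a sum of $O((\log n)^{d-1})$ vectors, each monotone in its own ordering of the points. We round these vectors on a single grid and conclude with a supermartingale argument.

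The proof applies to every covariate distribution and every $d\geq1$. It gives a finite-sample bound with a numerical constant, and lowers the exponent of the logarithm to $(d-1)/2$. It also covers least-squares regression with sub-exponential errors.
\end{abstract}

\section{Introduction}

\paragraph{Empirical risk minimization setting.}
The data are $n$ independent copies $O_1,\dots,O_n$ of $O=(X,Y)\sim P_0$, with $X\in[0,1]^d$, and $P_n$ is their empirical distribution. Each element $\theta$ of a set $\Theta$ of real functions on $[0,1]^d$ has an integrable loss $o\mapsto L(\theta)(o)$. The target $\theta_0$ minimizes the risk $P_0L(\theta)$ over $\Theta$.

\paragraph{Function class, sieve, and estimator.}
Write $[d]=\{1,\dots,d\}$. For a càdlàg function $f$ and $\emptyset\neq s\subseteq[d]$, let $f_s(dx_s)$ be the signed measure on $(0,1]^s$ generated by the section $x_s\mapsto f(x_s,0_{-s})$. The sectional variation norm \citep{GvdLW} is
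\[
\|f\|_v=|f(0)|+\sum_{\emptyset\neq s\subseteq[d]}\int|f_s(dx_s)|,
\]
and $\mathcal F_{d,M}$ stands for the càdlàg functions with $\|f\|_v\leq M$. Given a sieve $\Theta_n\subseteq\Theta\cap\mathcal F_{d,a_n}$, the estimator and its population counterpart are
\[
\hat\theta_n\in\arg\min_{\theta\in\Theta_n}P_nL(\theta),
\qquad
\theta_n\in\arg\min_{\theta\in\Theta_n}P_0L(\theta).
\]
As usual, these minimizers are taken to exist, and estimators to be measurable.

\paragraph{Rate of convergence results.}
Theorem \ref{thm:main} bounds the expected excess risk of $\hat\theta_n$ by
\[
440\,a_n^2\,n^{-2/3}(1+\log_2n)^{d-1}.
\]
It implies theorem 1 of \citet{BvdL}, their main result, under weaker hypotheses. The whole proof is in appendices \ref{app:cover} and \ref{app:main}. Beyond the inequalities of Jensen and Markov, it uses only $\cosh u\leq e^{u^2/2}$ and the reflection principle for the simple random walk.

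\paragraph{Related work and contributions.}
A rate faster than $n^{-1/4}$ was obtained by \citet{vdL}. \citet{BvdL} reached $n^{-1/3}(\log n)^{2(d-1)/3}$ as follows. They start from the bracketing entropy bound of \citet{Gao} for distribution functions, and carry the brackets over to $\mathcal F_{d,M}$ and then to the losses. They then apply the bracketing maximal inequality and the peeling theorem of \citet[lemma 3.4.2 and theorem 3.4.1]{vdVW}. Their entropy bound is established for $d\geq2$ and a bounded covariate density. The later proofs we know of take the same route \citep[e.g.][]{HAR,PC}. For least squares with a lattice design and Gaussian errors, \citet{FGS} bound the squared error by a multiple of $n^{-2/3}(\log n)^{(2d-1)/3}$. In that setting their exponent is smaller than ours when $d\geq3$.

Our contribution is a proof with no entropy theorem, brackets, chaining or peeling. Its ingredients have the following origins.
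\begin{itemize}
\item The dyadic splitting of orthants in proposition \ref{prop:rep} is the classical one of range trees \citep{Bentley}. Proposition \ref{prop:cover} starts from the standard count of monotone staircases on a grid.
\item Lemma \ref{lem:exp} is a counterpart, for random signs, of the Gaussian inequality of \citet{McMullen} and \citet{Vitale} on the Wills functional. \citet{Mourtada} showed that this functional decreases under contractions and is governed by a covering term plus a width term, which is the principle behind corollary \ref{cor:max}.
\item The proof of lemma \ref{lem:exp} replaces one coordinate at a time, as in the contraction principle \citep{LT}. It uses a potential of the ``random playout'' type \citep{RSS}.
\item Symmetrizing with a negative quadratic term, in place of localizing, follows \citet{LRS} and \citet{ZH}.
\end{itemize}

\section{Representation and covering of the unit ball on $n$ points}\label{sec:rep}

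Fix $x_1,\dots,x_n\in[0,1]^d$, with ties allowed, and set
\[
T=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F_{d,1}\},
\qquad
K_n=(1+\lfloor\log_2n\rfloor)^{d-1}.
\]
The first proposition reduces the problem to dimension one. Sums and differences of sets are taken elementwise.

\begin{proposition}\label{prop:rep}
We have $T\subseteq[-1,1]^n$. Moreover, there are $K_n$ orderings of $[n]$, indexed by $\ell$, such that
\[
T\subseteq\sum_\ell(\mathcal I_\ell-\mathcal I_\ell),
\]
where $\mathcal I_\ell$ is the set of vectors of $[0,1]^n$ that are non-decreasing in ordering $\ell$.
\end{proposition}

From here on, $\epsilon_1,\dots,\epsilon_n$ are independent uniform signs. For bounded $A\subseteq\mathbb R^n$, let
\[
R(A)=E\sup_{t\in A}\sum_{i=1}^n\epsilon_it_i.
\]
For a class of functions, $R$ refers to the vectors of their values at $x_1,\dots,x_n$.

\begin{proposition}\label{prop:cover}
Let $m=\lceil n^{1/3}\rceil$. Then $T$ is covered by at most $4^{2K_nm}$ sets $A$, each with $R(A)\leq4K_nm$.
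\end{proposition}

We ask nothing of the diameters of these sets, and this one cover is all we need. Both $R$ and the logarithm of the number of sets add up when sets are summed, so $K_n$ enters only linearly.

\section{Rate of convergence under Lipschitz losses}

Let $(a_n)_{n\geq1}$ be positive numbers. The first two assumptions bound the sieve and the slope of the loss.

\begin{assumption}[Variation norm of the sieve]\label{a:sieve}
$\Theta_n\subseteq\mathcal F_{d,a_n}$.
\end{assumption}

\begin{assumption}[Lipschitz loss]\label{a:lip}
For all $\theta,\theta'\in\Theta_n$ and all $(x,y)$ in the sample space,
\[
|L(\theta)(x,y)-L(\theta')(x,y)|\leq a_n|\theta(x)-\theta'(x)|.
\]
\end{assumption}

The third compares the size of the excess loss with its mean.

\begin{definition}[Loss-based dissimilarity]
When $P_0L(\theta)\geq P_0L(\theta')$, set
\[
d_0(\theta,\theta')=\{P_0L(\theta)-P_0L(\theta')\}^{1/2}.
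\]
\end{definition}

\begin{assumption}[Smoothness]\label{a:smooth}
For each $\theta\in\Theta_n$, $\|L(\theta)-L(\theta_n)\|_{P_0,2}\leq a_nd_0(\theta,\theta_n)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $d\geq1$, and let $X$ have any distribution on $[0,1]^d$. Under assumptions \ref{a:sieve}--\ref{a:smooth}, for every $n\geq1$,
\begin{equation}\label{eq:main}
E\,d_0^2(\hat\theta_n,\theta_n)\leq440\,a_n^2K_nn^{-2/3}.
\end{equation}
If in addition $\theta_0\in\Theta_n$ for all large $n$, then
\[
d_0(\hat\theta_n,\theta_0)=O_P\big(a_nn^{-1/3}(\log n)^{(d-1)/2}\big),
\]
and a fortiori $d_0(\hat\theta_n,\theta_0)=O_P(a_nn^{-1/3}(\log n)^{2(d-1)/3})$.
\end{theorem}

The last rate is the conclusion of theorem 1 of \citet{BvdL}, and their three assumptions imply ours. They also require a unimodal loss and polynomial growth of $a_n$, which play no role here.

\section{Applications of theorem \ref{thm:main}}\label{sec:appl}

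The two examples of \citet{BvdL} can be checked together, by the usual strong convexity argument. Take $\Theta_n=\mathcal F_{d,\tilde a_n}$ and $L(\theta)(x,y)=\tilde L(\theta(x),y)$.

\begin{proposition}\label{prop:convex}
Suppose that $|\partial_u\tilde L(u,y)|\leq\Lambda$ and $\partial_u^2\tilde L(u,y)\geq\kappa>0$ for all $y$ and all $|u|\leq\tilde a_n$. Then $\|\theta-\theta_n\|_{P_0,2}\leq\sqrt{2/\kappa}\,d_0(\theta,\theta_n)$ on $\Theta_n$, and assumptions \ref{a:sieve}--\ref{a:smooth} hold with $a_n=\max\{\tilde a_n,\Lambda,\Lambda\sqrt{2/\kappa}\}$.
\end{proposition}

\subsection{Least-squares regression with a bounded response}

If $|Y|\leq\tilde a_n$ and $\tilde L(u,y)=(y-u)^2$, we may take $\Lambda=4\tilde a_n$ and $\kappa=2$. So \eqref{eq:main} holds with $a_n=4\tilde a_n$, and its right-hand side also bounds $E\|\hat\theta_n-\theta_n\|_{P_0,2}^2$.

\subsection{Logistic regression}

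If $Y\in\{0,1\}$ and $\tilde L(u,y)=\log(1+e^u)-yu$, we may take $\Lambda=1$ and $1/\kappa=2(1+e^{\tilde a_n})$. So \eqref{eq:main} holds with $a_n=2(1+e^{\tilde a_n})^{1/2}$, and $E\|\hat\theta_n-\theta_n\|_{P_0,2}^2\leq440\,a_n^4K_nn^{-2/3}$.

\section{Least-squares regression with sub-exponential errors}

An unbounded response violates assumption \ref{a:lip}, but the same tools recover the second theorem of \citet{BvdL}. Let $Y=\theta_0(X)+e$, where the error is centered, independent of $X$, and satisfies $P(|e|>s)\leq2\exp(-s/\tau)$ for some $\tau>0$ and all $s>0$.

\begin{theorem}\label{thm:subexp}
Let $\hat\theta_n$ be a least-squares estimator over $\mathcal F_{d,a_n}$. There is a numerical constant $C$ such that, whenever $\theta_0\in\mathcal F_{d,a_n}$,
\[
E\|\hat\theta_n-\theta_0\|_{P_0,2}^2\leq C(a_n+\tau)^2K_nn^{-2/3}.
\]
\end{theorem}

\appendix

\section{Proofs of the representation and of the covering bound}\label{app:cover}

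\begin{proof}[Proof of proposition \ref{prop:rep}]
We reduce to indicators of orthants, and cut each orthant into intervals.

\paragraph{Step 1: Reducing to orthants.}
Let $f\in\mathcal F_{d,1}$. By definition, $f_s(dx_s)$ gives the box $(0_s,x_s]$ the mass $\sum_{s'\subseteq s}(-1)^{|s\setminus s'|}f(x_{s'},0_{-s'})$. By inclusion--exclusion, these masses and $f(0)$ add up to $f(x)$. Put the mass $f(0)$ at the origin and each measure $f_s$ on the face $\{z_{-s}=0\}$. This gives a signed measure $\mu$ of total variation at most $1$ with
\[
f(x)=\int1\{z\leq x\}\,\mu(dz).
\]
In particular $|f|\leq1$. Also, $(f(x_i))_i$ lies in the convex hull of the finitely many vectors $\pm v(z)$, where $v(z)=(1\{z\leq x_i\})_i$. The set $\sum_\ell(\mathcal I_\ell-\mathcal I_\ell)$ is convex and symmetric, so it is enough that it contain every $v(z)$.

\paragraph{Step 2: Defining the orderings.}
For $j<d$, rank the points by decreasing $j$-th coordinate, breaking ties arbitrarily. Let $r_j(i)\in\{0,\dots,n-1\}$ be the rank of $x_i$. For each of the $K_n$ tuples $\ell\in\{0,\dots,\lfloor\log_2n\rfloor\}^{d-1}$, order $[n]$ lexicographically by the key
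\[
\big(\lfloor r_1(i)/2^{\ell_1}\rfloor,\dots,\lfloor r_{d-1}(i)/2^{\ell_{d-1}}\rfloor,\ x_{i,d}\big),
\]
again breaking ties arbitrarily. (For $d=1$ there is one ordering, by $x_i$.) Any set of the form
\begin{equation}\label{eq:interval}
\{i:\ \lfloor r_j(i)/2^{\ell_j}\rfloor=c_j\text{ for all }j<d,\ \ x_{i,d}\geq z_d\}
\end{equation}
is an interval of ordering $\ell$. Its indicator is the difference of the indicators of two final segments, so it belongs to $\mathcal I_\ell-\mathcal I_\ell$.

\paragraph{Step 3: Splitting an orthant.}
Fix $z$. For $j<d$, the condition $x_{i,j}\geq z_j$ reads $r_j(i)<q_j$ for some integer $0\leq q_j\leq n$. The binary expansion of $q_j$ partitions $\{0,\dots,q_j-1\}$ into dyadic blocks $\{r:\lfloor r/2^l\rfloor=c\}$, with at most one block for each $l\in\{0,\dots,\lfloor\log_2n\rfloor\}$. For example, $q_j=8+2+1$ gives $\{0,\dots,7\}$, $\{8,9\}$ and $\{10\}$. Intersecting over $j$ partitions $\{i:z\leq x_i\}$ into sets \eqref{eq:interval}, at most one for each $\ell$. Hence $v(z)\in\sum_\ell(\mathcal I_\ell-\mathcal I_\ell)$.
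\end{proof}

\begin{proof}[Proof of proposition \ref{prop:cover}]
We have $R(A\pm A')=R(A)+R(A')$, and permuting coordinates does not change $R$. By proposition \ref{prop:rep}, it therefore suffices to cover $\mathcal I=\{t:0\leq t_1\leq\dots\leq t_n\leq1\}$ by at most $4^m$ sets with $R\leq2m$.

Since $n\leq m^3$, we can cut $[n]$ into $J\leq m$ consecutive non-empty blocks $B_1,\dots,B_J$ of size at most $m^2$. Label $t\in\mathcal I$ by the integers $k_b=\lfloor m\,t_{\max B_b}\rfloor$, $b\in[J]$, and set $k_0=0$. A label is a non-decreasing sequence in $\{0,\dots,m\}$, so there are at most $\binom{m+J}{J}\leq4^m$ labels.

Let $A$ be the set of vectors with a given label. For $t\in A$ and $i\in B_b$,
\[
t_i=\frac{k_{b-1}}m+\int_{k_{b-1}/m}^{(k_b+1)/m}1\{t_i>u\}\,du,
\]
and $\{i\in B_b:t_i>u\}$ is a final segment of $B_b$. Let $S_b$ be the largest sum of the $\epsilon_i$ over a final segment of $B_b$, the empty one included. Then
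\[
\sup_{t\in A}\sum_{i=1}^n\epsilon_it_i
\leq\sum_{b=1}^J\frac{k_{b-1}}m\sum_{i\in B_b}\epsilon_i
+\sum_{b=1}^J\frac{k_b-k_{b-1}+1}m\,S_b.
\]
The first term has mean zero. By the reflection principle, $P(S_b\geq s)\leq P(|\sum_{i\in B_b}\epsilon_i|\geq s)$ for integers $s\geq1$, so $ES_b\leq|B_b|^{1/2}\leq m$. Thus $R(A)\leq k_J+J\leq2m$.
\end{proof}

\section{Proof of theorem \ref{thm:main} and a preliminary lemma}\label{app:main}

\subsection{Overview and preliminary lemma}

We bound an exponential moment on each set of the cover and sum over the sets. One symmetrization then gives the theorem.

Fix $x_1,\dots,x_n$ and a non-empty class of functions $\mathcal G$. Call $\psi_1,\dots,\psi_n:\mathcal G\times\{-1,1\}\to\mathbb R$ \emph{admissible} if, for all $i$, all $f,f'\in\mathcal G$ and both signs $\sigma$,
\[
|\psi_i(f,\sigma)-\psi_i(f',\sigma)|\leq|f(x_i)-f'(x_i)|
\qquad\text{and}\qquad
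E\,e^{\psi_i(f,\epsilon_i)}\leq1.
\]

\begin{lemma}\label{lem:exp}
If $\mathcal G$ is finite and the $\psi_i$ are admissible, then
\[
E\exp\Big(\max_{f\in\mathcal G}\sum_{i=1}^n\psi_i(f,\epsilon_i)\Big)\leq e^{2R(\mathcal G)}.
\]
\end{lemma}

\begin{proof}
For $0\leq k\leq n$, let
\[
Z_k=\max_{f\in\mathcal G}\Big\{\sum_{i\leq k}\psi_i(f,\epsilon_i)+\sum_{i>k}2\epsilon_if(x_i)\Big\},
\qquad
W_k=E[Z_k\mid\epsilon_1,\dots,\epsilon_k].
\]
The claim is $Ee^{W_n}\leq e^{W_0}$, so it suffices to show that $e^{W_k}$ is a supermartingale.

Fix $k\geq1$. Let $b(f)$ be the expression in braces without its $k$-th term, and let $f^*$ be the first maximizer of $b$ in a fixed enumeration of $\mathcal G$. Neither depends on $\epsilon_k$. The average of $Z_{k-1}$ over $\epsilon_k$ is
\[
\bar Z=\tfrac12\max_f\{b(f)+2f(x_k)\}+\tfrac12\max_f\{b(f)-2f(x_k)\}.
\]
Given $f$, evaluate one maximum at $f$ and the other at $f^*$. The better of the two choices gives
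\[
\bar Z\geq\tfrac12\{b(f)+b(f^*)\}+|f(x_k)-f^*(x_k)|
\geq b(f)+\psi_k(f,\epsilon_k)-\psi_k(f^*,\epsilon_k).
\]
Maximizing over $f$ yields $Z_k\leq\bar Z+\psi_k(f^*,\epsilon_k)$, and so $W_k-W_{k-1}\leq E[\psi_k(f^*,\epsilon_k)\mid\epsilon_1,\dots,\epsilon_k]$. By Jensen's inequality,
\[
E[e^{W_k-W_{k-1}}\mid\epsilon_1,\dots,\epsilon_{k-1}]
\leq E[e^{\psi_k(f^*,\epsilon_k)}\mid\epsilon_1,\dots,\epsilon_{k-1}]\leq1.
\]
In the last step we integrate first over $\epsilon_k$, on which $f^*$ does not depend.
\end{proof}

\begin{corollary}\label{cor:max}
If $\mathcal G\subseteq\mathcal F_{d,1}$ and the $\psi_i$ are admissible, then
\[
E\sup_{f\in\mathcal G}\sum_{i=1}^n\psi_i(f,\epsilon_i)\leq22K_nn^{1/3}.
\]
\end{corollary}

\begin{proof}
Keeping one near-maximizer for each of the $2^n$ sign vectors, we may assume that $\mathcal G$ is finite. Split $\mathcal G$ according to proposition \ref{prop:cover}, apply lemma \ref{lem:exp} to each non-empty part, and sum. By Jensen's inequality, the expected supremum is at most
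\[
\log\big(4^{2K_nm}e^{8K_nm}\big)\leq11K_nm\leq22K_nn^{1/3}.\qedhere
\]
\end{proof}

\subsection{Proof of theorem \ref{thm:main}}

\begin{proof}
We bound the excess risk by two suprema of the kind in corollary \ref{cor:max}.

\paragraph{Step 1: Rescaling.}
Let $\mathcal G=a_n^{-1}\Theta_n\subseteq\mathcal F_{d,1}$ and $g_f=a_n^{-2}\{L(a_nf)-L(\theta_n)\}$ for $f\in\mathcal G$. Assumptions \ref{a:lip} and \ref{a:smooth}, with the bound $|f|\leq1$ on $\mathcal F_{d,1}$, give
\begin{equation}\label{eq:g}
|g_f(x,y)-g_{f'}(x,y)|\leq|f(x)-f'(x)|,\qquad|g_f|\leq2,\qquad P_0g_f^2\leq P_0g_f.
\end{equation}
We will deduce from \eqref{eq:g} alone that every estimator $\hat f$ with values in $\mathcal G$ satisfies
\begin{equation}\label{eq:key}
E[P_0g_{\hat f}-2P_ng_{\hat f}]\leq440K_nn^{-2/3}.
\end{equation}

\paragraph{Step 2: Symmetrizing.}
For $|u|\leq2$ and $\sigma=\pm1$, let
\[
\phi(u,\sigma)=\frac{\sigma u(1-u/4)}5-\frac{u^2}{20},
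\qquad\text{so that}\qquad
\phi(u,1)=\frac{2u-u^2}{10},\quad\phi(u,-1)=-\frac u5.
\]
Both functions of $u$ are $1$-Lipschitz on $[-2,2]$. Also,
\[
Ee^{\phi(u,\epsilon_1)}\leq\cosh(3u/10)\,e^{-u^2/20}\leq e^{9u^2/200-u^2/20}\leq1.
\]

Draw $2n$ independent observations $O_i^{+},O_i^{-}$ from $P_0$, independently of the signs. Set $(O_i',O_i)=(O_i^+,O_i^-)$ if $\epsilon_i=1$, and $(O_i',O_i)=(O_i^-,O_i^+)$ otherwise. Then $(O_i)$ and $(O_i')$ are two independent samples from $P_0$, and we compute $\hat f$ and $P_n$ from $(O_i)$. Since $P_0g_f\leq P_0(2g_f-g_f^2)$ for every $f$,
\begin{align*}
\frac n{10}E[P_0g_{\hat f}-2P_ng_{\hat f}]
&\leq E\sum_{i=1}^n\big\{\phi(g_{\hat f}(O_i'),1)+\phi(g_{\hat f}(O_i),-1)\big\}\\
&=E\sum_{i=1}^n\phi(g_{\hat f}(O_i^+),\epsilon_i)+E\sum_{i=1}^n\phi(g_{\hat f}(O_i^-),-\epsilon_i).
\end{align*}
Condition on all the $O_i^{\pm}$. The functions $\psi_i(f,\sigma)=\phi(g_f(O_i^+),\sigma)$ are admissible at the covariates of the $O_i^+$. Likewise, the functions $\phi(g_f(O_i^-),-\sigma)$ are admissible at the covariates of the $O_i^-$. By corollary \ref{cor:max}, each of the last two expectations is at most $22K_nn^{1/3}$. This proves \eqref{eq:key}.

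\paragraph{Step 3: Concluding.}
For $\hat f=\hat\theta_n/a_n$, we have $P_ng_{\hat f}\leq0$ and $P_0g_{\hat f}=a_n^{-2}d_0^2(\hat\theta_n,\theta_n)$. So \eqref{eq:key} gives \eqref{eq:main}. Once $\theta_0\in\Theta_n$, the risks of $\theta_0$ and $\theta_n$ are equal, and $d_0(\hat\theta_n,\theta_0)=d_0(\hat\theta_n,\theta_n)$. The rates follow from Markov's inequality and $(d-1)/2\leq2(d-1)/3$.
\end{proof}

\section{Proof of the proposition of section \ref{sec:appl}}

\begin{proof}[Proof of proposition \ref{prop:convex}]
Let $\theta\in\Theta_n$ and $0<s<1$. The set $\Theta_n$ is convex and its elements are bounded by $\tilde a_n$. Optimality of $\theta_n$ and strong convexity give
\[
0\leq P_0L(\theta_n+s(\theta-\theta_n))-P_0L(\theta_n)
\leq s\,d_0^2(\theta,\theta_n)-\frac\kappa2s(1-s)\|\theta-\theta_n\|_{P_0,2}^2.
\]
Dividing by $s$ and letting $s\downarrow0$ proves the first claim. The second follows because $|L(\theta)-L(\theta')|\leq\Lambda|\theta-\theta'|$ pointwise.
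\end{proof}

\section{Proof of the rate under sub-exponential errors}

\begin{proof}[Proof of theorem \ref{thm:subexp}]
After dividing the responses and the functions by $a_n+\tau$, we may assume $a_n+\tau=1$. For $f\in\mathcal G=\mathcal F_{d,a_n}$, write $u_i(f)=(f-\theta_0)(X_i)\in[-2,2]$.

\paragraph{Step 1: Passing to the empirical norm.}
The functions $g_f=(f-\theta_0)^2/4$ satisfy \eqref{eq:g}. By \eqref{eq:key}, it is enough to bound $D=E\,P_n(\hat\theta_n-\theta_0)^2$ by a numerical multiple of $K_nn^{-2/3}$.

\paragraph{Step 2: Symmetrizing the errors.}
Comparing $\hat\theta_n$ with $\theta_0$ gives $\sum_iu_i(\hat\theta_n)^2\leq2\sum_ie_iu_i(\hat\theta_n)$. Let $(e_i')$ be an independent copy of the errors, and let $\xi_i=|e_i-e_i'|$. By Jensen's inequality and the symmetry of $e_i-e_i'$,
\[
\frac{nD}4\leq E\sup_{f\in\mathcal G}\sum_{i=1}^n\Big\{e_iu_i(f)-\frac{u_i(f)^2}4\Big\}
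\leq E\sup_{f\in\mathcal G}\sum_{i=1}^n\Big\{\epsilon_i\xi_iu_i(f)-\frac{u_i(f)^2}4\Big\}.
\]
These suprema are measurable, since $(f(X_i))_i$ ranges over the convex hull of the vectors $\pm a_nv(z)$ of appendix \ref{app:cover}, which is one of finitely many polytopes.

\paragraph{Step 3: Integrating over the size of the errors.}
Let $w(s)=\frac12(1+s)^{-2}$, so that $w\leq1/2$ and $\int_0^\infty w=1/2$. The last sum is at most
\[
\int_0^\infty\frac1{w(s)}\sum_{i:\,\xi_i>s}\Big\{\epsilon_iw(s)u_i(f)-\frac{w(s)^2u_i(f)^2}2\Big\}\,ds.
\]
Given $s$, the $X_i$ and the $\xi_i$, the terms in braces are admissible, because $w+2w^2\leq1$ and $\cosh u\leq\exp(u^2/2)$. Their number $N_s\leq n$ has mean at most $4n\exp(-s/2)$. Corollary \ref{cor:max}, applied to these $N_s$ points, and Jensen's inequality give
\[
\frac{nD}4\leq22K_n\int_0^\infty\frac{E[N_s^{1/3}]}{w(s)}\,ds
\leq44K_n(4n)^{1/3}\int_0^\infty(1+s)^2\exp(-s/6)\,ds.
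\]
The last integral is a finite numerical constant, as required.
\end{proof}

\end{document}
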